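# A Fourth-Root Law for Stateless Local Steps in High-Dimensional Private Federated Learning with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Khirirat, Yaqub and Horváth (2023) derive $\sqrt\kappa$ as the best number of local steps for a private federated algorithm, where $\kappa=L/\mu$. This value ignores the privacy budget, although their experiments favor more steps under stronger privacy. We determine how accuracy depends on both quantities for *stateless* local steps, where each round's $\tau$ gradient queries start from public information. Messages may be arbitrary.

We consider $N$ clients with $\mu$-strongly convex, $L$-smooth losses on $\mathbb R^d$, whose gradients at the optimum have $q$-th moment norm at most $\zeta$, for $2\le q\le\infty$. The transcript is client-level $\rho$-zCDP with $\rho\le1$. Let $S=N\rho/d$, or $S=N^2\rho/d$ with a trusted aggregator. For $S\ge2$, initial distance $D\le\zeta/\mu$, $R\ge S/2$ rounds and $d\gtrsim\kappa^{3/2}\ln(\kappa NR)$, the minimax distance to the optimum is
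$$\Theta\left(\min\left\{D,\ \frac{\zeta}{\mu}\Big(\frac1{\sqrt S}+\frac{\kappa}{\tau^2S}\Big)^{1-1/q}\right\}\right).$$
The critical number of stateless local steps is therefore $\sqrt\kappa\,S^{-1/4}$. The upper bound holds with active clipping. The lower bound covers DP-FedAvg, but not DP-ScaffNew, whose private state steers its queries.

## 1 Introduction

Local training is usually viewed as a way to save communication. Without privacy, one gradient per round reaches any accuracy if enough rounds are used. Under a fixed privacy budget this is no longer true, and the number of local steps can affect which accuracies are attainable at all.

**Federated learning.** In federated learning (FL), clients minimize the average of their losses by alternating local computation and communication. The losses generally have different minimizers. If the client gradients at the global optimum have size $\zeta$, each local minimizer is within $\zeta/\mu$ of it. We study accuracies finer than $\zeta/\mu$, for which collaboration is needed.

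**Differential privacy.** Client-level differential privacy (DP) limits what the published messages reveal about any one loss. The standard mechanism clips each update and adds noise proportional to the clipping threshold. An update therefore pays for its whole length, while only its component toward the optimum is useful. Local steps can improve this ratio at no privacy cost.

**Privacy-and-utility trade-off.** Hou et al. (2023) analyze DP-ScaffNew on strongly convex problems, assuming that clipping is never active. Minimizing their upper bound gives $\sqrt\kappa$ expected local steps for every privacy budget. In their experiments with DP-FedAvg and DP-ScaffNew, however, the best number of steps grows as privacy tightens. We ask how many local steps privacy actually requires, and how much accuracy is lost with fewer.

**Contributions.** We answer both questions for smooth, strongly convex losses and stateless local steps.

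- We give a stateless algorithm that attains the rate in the abstract, with no assumption on clipping (Theorem 1). It needs only $\lceil\sqrt\kappa\,S^{-1/4}\rceil$ local steps to reach its best rate. It uses $\lfloor S/2\rfloor$ rounds, which we do not optimize and which can exceed the count of Hou et al.
- We prove a matching lower bound when $d\gtrsim\kappa^{3/2}\ln(\kappa NR)$ (Theorem 2). It allows arbitrary messages and arbitrary privacy accounting, with or without a trusted aggregator. It also holds under $(\epsilon,\delta)$-DP for polynomially small $\delta$.

**Notations.** Norms are Euclidean, $(s)_+=\max(s,0)$, and $\mathrm{clip}_C(u)=\min(1,C/\|u\|)\,u$. The symbols $c,c_0,c_1,\dots$ denote positive universal constants, and $\asymp$ hides only such constants. We make no attempt to optimize them. We write $\kappa=L/\mu$ and $K=\kappa/\tau^2$.

### 1.1 Related Work

**Federated learning.** Arjevani and Shamir (2015) and Woodworth et al. (2021) bound how many rounds local computation can save. ScaffNew (Mishchenko et al. 2022) obtains accelerated communication from local steps. Zhang et al. (2022) and Das et al. (2021) analyze particular private variants of FedAvg with clipped or normalized updates.

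**Differential privacy.** The term $S^{-1/2}$ in our rate is the familiar cost of private mean estimation under a moment bound. Proving it with a small fraction of outlying users is standard (Barber and Duchi 2014; Duchi, Jordan and Wainwright 2018). Recent federated lower bounds, such as that of Auddy, Peng and Paul (2026), likewise do not depend on local computation. Acharya et al. (2021) and Menart and Nikolov (2025) bound the number of gradient queries made through private oracles. We know of no published bound that captures the term $\kappa/(\tau^2S)$, which persists for exponentially many rounds.

**Techniques.** Our algorithm borrows Lipschitz extensions and shrinking radii from Asi et al. (2022), and accelerated dual averaging from Nesterov (2005) and Tseng (2008). The additional ingredient is an inequality that survives both clipping and stopping after any number of local steps. Our hard losses adapt the construction of Nemirovski (1994); see Diakonikolas and Guzmán (2019) for smoothing and Bubeck et al. (2019) for walls. Our information bound follows the Fisher-information approach of Barnes, Chen and Özgür (2020) and Barnes and Özgür (2021), combined with the log-Sobolev inequality as in Aras et al. (2019).

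## 2 DP Federated Learning Algorithm and Lower Bound

Call a function on $\mathbb R^d$ *admissible* if it is $\mu$-strongly convex and $L$-smooth. Client $i$ holds an admissible $f_i$, and the goal is to estimate
$$x^\star=\arg\min_x\frac1N\sum_{i=1}^Nf_i(x).$$
For $D,\zeta>0$ and $q\in[2,\infty]$, let $\mathcal F$ be the class of instances with
$$\|x^\star\|\le D,\qquad\Big(\frac1N\sum_i\|\nabla f_i(x^\star)\|^q\Big)^{1/q}\le\zeta,$$
where $q=\infty$ means the maximum. Both endpoints occur in Hou et al. Their initial potential $\psi_0$ contains the second moment when the control variates start at zero, and inactive clipping at the optimum requires a bound on the maximum.

**Protocols.** A *$\tau$-step protocol* has $R$ rounds. In each round, every client performs a *run* of at most $\tau$ queries, each returning $(f_i(x),\nabla f_i(x))$. A query point may depend on the public transcript so far, on fresh private coins, and on earlier answers in the same run. Messages are then published in one of two ways.

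- In the *local model*, each client publishes a randomized function of the transcript and everything it has seen in all rounds. We set $S=N\rho/d$.
- In the *trusted model*, an aggregator publishes a randomized function of everything that it and the clients have seen. We set $S=N^2\rho/d$.

Public coins and the output $\hat x$ belong to the transcript $\Pi$. In the local model, $\hat x$ is computed from the published messages and coins.

Only the choice of query points is stateless. The model includes DP-FedAvg with full local gradients. With $\tau=1$, it includes private gradient descent with any clipping, momentum, error feedback or correlated noise. It excludes DP-ScaffNew. Some restriction of this kind is unavoidable, because a client that steers its queries by private state can spread one long run over many silent rounds.

**Definition 1** (Dwork and Roth 2014; Bun and Steinke 2016). Let $P,P'$ be the laws of $\Pi$ on any two tuples of admissible losses that differ in one client. A protocol is *$\rho$-zCDP* if the Rényi divergences always satisfy $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$. It is *$(\epsilon,\delta)$-DP* if always $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

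As usual, privacy is required on all inputs, and accuracy only on $\mathcal F$.

**Local solver.** A client runs an accelerated method on $f_i(y)+a\|y-x\|$ over the ball $\|y-x\|\le r$, and reports a weighted average of its gradients. Because the penalty is not squared, a client with $\|\nabla f_i(x)\|\le a$ never moves. Such a client reports its exact gradient and has no drift.

> **Algorithm 1: $\mathrm{Local}(f,x,a,r)$**
>
> Set $\alpha_j=j/(2L)$, $A_j=j(j+1)/(4L)$ and $y_0=p_0=x$. For $j=1,\dots,\tau$:
>
> 1. Query $\tilde y_j=(A_{j-1}y_{j-1}+\alpha_jp_{j-1})/A_j$.
> 2. Set $u_j=A_j^{-1}\sum_{k\le j}\alpha_k\nabla f(\tilde y_k)$.
> 3. Set $p_j=x-\min\{r,A_j(\|u_j\|-a)_+\}\,u_j/\|u_j\|$, or $p_j=x$ if $u_j=0$.
> 4. Set $y_j=(A_{j-1}y_{j-1}+\alpha_jp_j)/A_j$.
>
> Return $u_\tau$.

**Federated algorithm.** Define
$$h(r)=1+\Big(\frac{8\zeta}{\mu r}\Big)^{q/(q-1)},\qquad H(r)=h(r)^2+Kh(r),$$
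with exponent $1$ when $q=\infty$.

> **Algorithm 2**
>
> Set $x_0=0$, $r_0=2D$ and $R=\lfloor S/2\rfloor$. For $t=0,\dots,R-1$:
>
> 1. Set $a_t=2\mu r_th(r_t)$, $C_t=12\mu r_t\sqrt{H(r_t)}$ and $\eta_t=\mu r_t^2/(8C_t^2)$.
> 2. Client $i$ computes $u_t^{(i)}=\mathrm{clip}_{C_t}(\mathrm{Local}(f_i,x_t,a_t,r_t))$.
> 3. Client $i$ sends $u_t^{(i)}+\mathcal N(0,NC_t^2I/d)$. In the trusted model, only the average is published.
> 4. With $\hat u_t$ the average message, set $x_{t+1}=x_t-\eta_t\hat u_t$ and $r_{t+1}^2=(1-\mu\eta_t/4)\,r_t^2$.
>
> Return $x_R$.

We now state the guarantees, with proofs in the appendix. Throughout,
$$\omega=\frac1{\sqrt S}+\frac{\kappa}{\tau^2S}.$$

**Lemma 1 (Privacy of Algorithm 2).** *Algorithm 2 is $\rho$-zCDP in the respective model.*

**Theorem 1 (Utility of Algorithm 2).** *Let $S\ge2$. On every instance in $\mathcal F$, with probability at least $1-Re^{-d/4}$,*
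$$\|x_R-x^\star\|\le\min\Big\{2D,\ \ 2D\,e^{-S/(c(1+K))}+c\,\frac\zeta\mu\,\omega^{1-1/q}\Big\}.$$

The exponential term is the cost of forgetting the initial point. The next theorem shows that the other term is necessary.

**Theorem 2 (Lower bound).** *Let $\rho\le1$, $S\ge2$ and*
$$d\ge c_0\,\kappa^{3/2}\ln(\kappa NR).\tag{1}$$
*Consider an $R$-round $\tau$-step protocol in either model. Suppose that it is $\rho$-zCDP, or that it is $(\epsilon,\delta)$-DP with $\epsilon^2=\rho$ and $\delta\le\epsilon^2/(NRd)$. Then on some instance in $\mathcal F$, with probability at least $1/2$,*
$$\|\hat x-x^\star\|\ge\frac1{c_0}\min\Big\{D,\ \frac\zeta\mu\min(1,\omega)^{1-1/q}\Big\}.$$

In the hard instance, a hidden fraction $w$ of the clients pulls the optimum a distance of order $(\zeta/\mu)w^{1-1/q}$. A chain of affine pieces conceals the direction of this pull from those clients themselves. After $\tau$ steps they see it with signal-to-noise ratio of order $\tau^2/(w\kappa)$. Privacy discounts their evidence by $w^2$, so the direction stays hidden while $Sw\tau^2/\kappa$ is small.

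**Optimal value of $\tau$.** Let $\mathrm{err}(\tau)$ be the infimum of the distances that an $R$-round, $\tau$-step, $\rho$-zCDP protocol can guarantee on $\mathcal F$ with probability $2/3$.

**Corollary 1.** *Assume $\rho\le1$, $S\ge2$, $R\ge S/2$ and (1). If $D>\zeta/\mu$, assume also $S\ge c_3(1+K)\ln(2\mu D/\zeta)$. Then*
$$\mathrm{err}(\tau)\asymp\min\left\{D,\ \frac\zeta\mu\Big(\frac{1+(\tau^\star/\tau)^2}{\sqrt S}\Big)^{1-1/q}\right\},\qquad\tau^\star=\frac{\sqrt\kappa}{S^{1/4}}.$$

Beyond $\tau^\star$, further steps gain only a constant factor. Below it, the error grows like $(\tau^\star/\tau)^{2-2/q}$ until it reaches the trivial level.

For $\epsilon\le1$ and $\delta\le1/e$, Algorithm 2 is $(\epsilon,\delta)$-DP when $\rho=\epsilon^2/(9\ln(1/\delta))$. This holds because $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Bun and Steinke 2016). For $\delta$ as in Theorem 2, our bounds thus match up to a factor $O(\ln(1/\delta))$ in $S$.

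## 3 Observations

The following are consequences of Corollary 1, under its assumptions and with $D=\zeta/\mu$.

**Observation 1.** *Rounds cannot replace stateless local steps.* Take $q=\infty$ and $S=\kappa$. Every one-step protocol has worst-case error $\Omega(D)$, for any number of rounds allowed by (1). With $\lceil\kappa^{1/4}\rceil$ steps and the same privacy budget, the error is $O(D/\sqrt\kappa)$.

**Observation 2.** *Stronger privacy calls for more local steps.* The threshold $\tau^\star$ is proportional to $\rho^{-1/4}$. It has order $\sqrt\kappa$ only when $S$ is bounded, and it falls to one at $S=\kappa^2$. Hou et al. observe a trend in the same direction, although their experiments are nonconvex and fix the total number of iterations.

**Observation 3.** *The threshold depends on trust, but not on the tails of the heterogeneity.* A trusted aggregator divides $\tau^\star$ by $N^{1/4}$. The moment order $q$ changes the error but leaves $\tau^\star$ unchanged.

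## 4 Conclusion

For heterogeneous strongly convex losses in high dimension, and under the conditions of Corollary 1, we determined the best private accuracy for every number of stateless local steps. For accuracy alone, $\sqrt\kappa$ steps can be reduced to order $\sqrt\kappa\,S^{-1/4}$, and any further reduction has a polynomial price. We leave open the optimal number of rounds along this trade-off and the accuracy of DP-ScaffNew with active clipping.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The thresholds $C_t$ do not depend on the data. A Gaussian mechanism with sensitivity $s$ and variance $\sigma^2$ is $s^2/(2\sigma^2)$-zCDP, and these parameters add under adaptive composition (Bun and Steinke 2016).

A local message has $s=2C_t$ and $\sigma^2=NC_t^2/d$, so it costs $2d/N$. The average has $s=2C_t/N$ and $\sigma^2=C_t^2/d$, so it costs $2d/N^2$. In each model a round costs $2\rho/S$, and there are at most $S/2$ rounds. ∎

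### A.2 Proof of Theorem 1

**Lemma 2.** *Let $f$ be admissible, $g=\nabla f(x^\star)$ and $\Delta=x-x^\star$. Suppose $\|\Delta\|\le r$, $a\ge2\mu r$ and $C\ge5a+4\sqrt{Lar}/\tau$. Then $u=\mathrm{Local}(f,x,a,r)$ satisfies*
$$\langle\mathrm{clip}_C(u)-g,\Delta\rangle\ge\frac\mu2\|\Delta\|^2-4r\|g\|\,\mathbf 1\{\|g\|>a/2\}.$$

*Proof.* Let $\psi(y)=a\|y-x\|$ on the ball $\|y-x\|\le r$, and $\psi=+\infty$ outside it. Let $l_k\le f$ be the tangent of $f$ at $\tilde y_k$. The point $p_j$ minimizes the $1$-strongly convex function
$$\Psi_j(y)=\tfrac12\|y-x\|^2+\sum_{k\le j}\alpha_k(l_k+\psi)(y).$$
We claim that $\Psi_j(p_j)\ge A_j(f+\psi)(y_j)$. This is trivial for $j=0$. Inductively,
$$\begin{aligned}\Psi_j(p_j)&\ge A_{j-1}(f+\psi)(y_{j-1})+\tfrac12\|p_j-p_{j-1}\|^2+\alpha_j(l_j+\psi)(p_j)\\&\ge A_j\Big[(l_j+\psi)(y_j)+\frac{A_j}{2\alpha_j^2}\|y_j-\tilde y_j\|^2\Big]\ \ge\ A_j(f+\psi)(y_j).\end{aligned}$$
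The second step uses $f\ge l_j$, convexity and $y_j-\tilde y_j=(\alpha_j/A_j)(p_j-p_{j-1})$. The last uses $A_j/\alpha_j^2\ge L$.

Write $y=y_\tau$ and $A=A_\tau\ge\tau^2/(4L)$. The affine function $A^{-1}\sum_k\alpha_kl_k$ has slope $u$ and is at most $f(x^\star)$ at $x^\star$. Evaluating $\Psi_\tau$ at distance $b\in[0,r]$ from $x$ in the direction $-u$ gives
$$f(y)+a\|y-x\|\le f(x^\star)+\langle u,\Delta\rangle-b(\|u\|-a)+\frac{b^2}{2A}.$$
Strong convexity and $\|y-x^\star\|^2\ge\|\Delta\|^2-2r\|y-x\|$ give
$$f(y)\ge f(x^\star)+\langle g,\Delta\rangle+\tfrac\mu2\|\Delta\|^2-(\|g\|+\mu r)\|y-x\|.$$
Combining the two bounds,
$$\langle u-g,\Delta\rangle\ge\tfrac\mu2\|\Delta\|^2+(a-\|g\|-\mu r)\|y-x\|+b(\|u\|-a)-\frac{b^2}{2A}.\tag{2}$$

Suppose $\|g\|\le a/2$. Then the second term on the right of (2) is nonnegative. If $\|u\|\le C$, taking $b=0$ proves the lemma.

If $\|u\|>C$, take $b=\min\{r,2\sqrt{Aar}\}$, for which $b^2/(2A)\le2ar$ and $b(C-a)\ge4ar$. By (2),
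$$\langle u,\Delta\rangle\ge b\|u\|-(ba+\tfrac52ar).$$
Multiplying by $C/\|u\|<1$ yields
$$\langle\mathrm{clip}_C(u),\Delta\rangle\ge b(C-a)-\tfrac52ar\ge ar\ge\langle g,\Delta\rangle+\tfrac\mu2\|\Delta\|^2.$$

Finally, suppose $\|g\|>a/2\ge\mu r$. Since $\|y-x\|\le r$, inequality (2) with $b=0$ gives $\langle u,\Delta\rangle\ge-2r\|g\|$. Clipping preserves this bound. Hence
$$\langle\mathrm{clip}_C(u)-g,\Delta\rangle\ge-3r\|g\|\ge\tfrac\mu2\|\Delta\|^2-4r\|g\|.\qquad∎$$

**One round.** Put $\Delta_t=x_t-x^\star$ and $X_t=\|\Delta_t\|^2/r_t^2$. Suppose $X_t\le1$, and drop the index $t$ from the parameters. Lemma 2 applies because
$$5a+4\sqrt{Lar}/\tau=\mu r\big(10h+4\sqrt{2Kh}\big)\le12\mu r\sqrt H=C.$$
Let $g_i=\nabla f_i(x^\star)$. For finite $q$,
$$\frac1N\sum_i\|g_i\|\,\mathbf 1\{\|g_i\|>\mu rh\}\le\frac{\zeta^q}{(\mu rh)^{q-1}}\le\frac{\mu r}{8^q}\le\frac{\mu r}{64}.$$
For $q=\infty$ the left side is zero. Since $\sum_ig_i=0$, the average $\bar u$ of the clipped vectors satisfies $\langle\bar u,\Delta_t\rangle\ge\frac\mu2\|\Delta_t\|^2-\mu r^2/16$.

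Set $\theta=\mu\eta=1/(1152H)$. As $\eta^2\|\bar u\|^2\le\eta^2C^2=\theta r^2/8$,
$$X':=\|\Delta_t-\eta\bar u\|^2/r^2\le(1-\theta)X_t+\theta/4.$$

**The noise.** The noise in $\Delta_{t+1}/r$ is $\mathcal N(0,\theta I/(8d))$. The noncentral chi-square moment generating function gives
$$\mathbf E\big[e^{dX_{t+1}}\mid x_0,\dots,x_t\big]=\Big(\frac{1-\theta/4}{1-\theta/2}\Big)^{d/2}e^{dX'/(1-\theta/2)}\le\exp\Big(d\,\frac{(1-\theta)X_t+\frac\theta2\cdot\frac34}{1-\theta/2}\Big).$$
The last fraction is a convex combination of $X_t$ and $3/4$. Let $\mathcal A_t=\{X_0,\dots,X_t\le1\}$. Since $X_0\le1/4$, convexity of the exponential and induction give $\mathbf E[e^{dX_{t+1}}\mathbf 1_{\mathcal A_t}]\le e^{3d/4}$.

By Markov's inequality, $\Pr(\mathcal A_t\setminus\mathcal A_{t+1})\le e^{-d/4}$. Thus $\|\Delta_R\|\le r_R\le2D$ with probability at least $1-Re^{-d/4}$.

**The final radius.** We have $H(r_t)\ln(r_t/r_{t+1})\ge1/9216$, and $H$ is decreasing. Let $\chi=h(r_R)-1$. Using $h^2\le2+2(h-1)^2$,
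$$\frac R{9216}\le\int_{r_R}^{2D}H(r)\,\frac{dr}r\le(2+K)\ln\frac{2D}{r_R}+\chi^2+K\chi.$$
As $R\ge S/4$, one of the three terms on the right is $\Omega(S)$. If it is the first, then $r_R\le2De^{-S/(c(1+K))}$. Otherwise $\chi=\Omega(1/\omega)$, so
$$r_R=\frac{8\zeta}\mu\,\chi^{-(1-1/q)}\le c\,\frac\zeta\mu\,\omega^{1-1/q}.\qquad∎$$

### A.3 Proof of Theorem 2

We construct instances with $\mu=1$ and $L=\kappa$, and rescale them at the end. Let $\gamma=\mathcal N(0,I/d)$. For $\xi\sim\gamma$ and fixed $y$, we use the standard bounds
$$\Pr(|\langle\xi,y\rangle|>s\|y\|)\le2e^{-ds^2/2},\qquad\Pr(\|\xi\|>2)\le e^{-d/2},\qquad\Pr(\|\xi-y\|\le\tfrac12)\le e^{-d/4}.$$

Draw $z\sim\gamma$, $\xi_{ij}\sim\gamma$ and $B_i\sim\mathrm{Bernoulli}(w)$, all independently. Client $i$ is *rare* if $B_i=1$. Every other client is *ordinary* and holds $\frac12\|x\|^2$. Under zCDP, read $\delta=0$ below.

#### Information carried by rare clients

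**Lemma 3.** *Let $1/N\le w\le1/2$. Suppose each rare client's loss is admissible and is determined by the vectors $v_{ij}=sz+G\xi_{ij}$, $j\le n$. Put $\lambda=ns^2/G^2$. Under either privacy hypothesis of Theorem 2,*
$$I(z;\Pi)\le8\lambda w^2Sd.$$

*Proof.* Let $\Xi_i=\sqrt{d/n}\sum_j\xi_{ij}\sim\mathcal N(0,I)$. The score of the data $(B_i,B_iv_{ij})_{i,j}$ with respect to $z$ is $\sqrt{\lambda d}\sum_iB_i\Xi_i$.

The posterior of $z$ given $\Pi$ is a mixture of Gaussians whose variances are bounded below, so we may differentiate under the mixture. Its density $k$ relative to $\gamma$ satisfies
$$\nabla\ln k(z)=\sqrt{\lambda d}\sum_im_i,\qquad m_i=\mathbf E[B_i\Xi_i\mid z,\Pi].$$
The Gaussian log-Sobolev inequality (Gross 1975) states that $\mathrm{KL}(k\gamma\,\|\,\gamma)\le\frac1{2d}\int\|\nabla\ln k\|^2k\,d\gamma$. Therefore
$$I(z;\Pi)\le\frac\lambda2\,\mathbf E\Big\|\sum_im_i\Big\|^2.\tag{3}$$

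We next show that $\mathbf E\|m_i\|^2\le16w^2\rho$. By Jensen's inequality we may also condition on the other clients' data, so fix these and $z$. By martingale convergence, it suffices to prove the bound with $\Pi$ replaced by any finite-valued function of it. Such a function is equally private.

Let $p_0$ be its mass function when client $i$ is ordinary, and $p_\xi$ its mass function when the client is rare with noise $\xi=(\xi_{ij})_j$. Put $\bar p=(1-w)p_0+w\mathbf E_\xi p_\xi\ge p_0/2$. Since $\mathbf E\,\Xi_i=0$, the quantity to bound is
$$J=w^2\sum_\pi\frac{\|\mathbf E_\xi[\Xi_i(p_\xi(\pi)-p_0(\pi))]\|^2}{\bar p(\pi)}.$$
The coordinates of $\Xi_i$ are orthonormal. Under zCDP, Bessel's inequality thus gives
$$J\le2w^2\,\mathbf E_\xi\sum_\pi\frac{(p_\xi-p_0)^2}{p_0}\le2w^2(e^{2\rho}-1)\le16w^2\rho.$$

Under $(\epsilon,\delta)$-DP, write $p_\xi=p'_\xi+p''_\xi$, where $p'_\xi$ is $p_\xi$ truncated to $[e^{-\epsilon}p_0,e^\epsilon p_0]$. Then $\sum_\pi|p''_\xi|\le2\delta$. Also $|p''_\xi|\le p_\xi+p_0$, so $w\mathbf E_\xi|p''_\xi|\le\bar p$. Apply Bessel's inequality to $p'_\xi-p_0$, and use
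$$\|\mathbf E_\xi[\Xi_ip''_\xi]\|^2\le\mathbf E_\xi\big[\|\Xi_i\|^2|p''_\xi|\big]\cdot\mathbf E_\xi|p''_\xi|$$
for the remainder. This gives $J\le4w^2(e^\epsilon-1)^2+4w\delta d\le16w^2\rho$, because $\delta d\le\rho/N\le w\rho$.

In the trusted model, the triangle inequality gives $\mathbf E\|\sum_im_i\|^2\le16w^2N^2\rho$.

In the local model, fix $z$ and reveal the messages one at a time. The clients' private data and coins remain conditionally independent across clients, since each message depends on the past and on one client only. The martingale of conditional means of $B_i\Xi_i$ therefore starts at zero and moves only when client $i$ speaks. Increments at different times are orthogonal, so
$$\mathbf E\Big\|\sum_im_i\Big\|^2=\sum_i\mathbf E\|m_i\|^2\le16w^2N\rho.$$
In both models, (3) completes the proof. ∎

We use Lemma 3 through Fano's inequality. If sets $Z(\pi)$ satisfy $\gamma(Z(\pi))\le e^{-d/2000}$ for every transcript $\pi$, then
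$$\Pr(z\in Z(\Pi))\le\frac{2000\,(I(z;\Pi)+\ln2)}d.\tag{4}$$

#### A loss that hides its pull

Put $\ell=w(\kappa-1)$, and assume in this subsection that $\ell\ge10^8\tau^2$. Drop the client index, and set
$$G^2=\frac\ell{72\tau},\qquad v_j=10z+G\xi_j\quad(j\le\tau),\qquad\lambda=\frac{100\tau}{G^2}=\frac{7200\tau^2}\ell.$$
Define
$$\varphi_0(y)=11(\|y\|-2),\qquad\varphi_j(y)=\max\Big\{\varphi_{j-1}(y),\ 5-\frac j\tau-\langle v_j,y\rangle\Big\},$$
$$\varphi(y)=\max\{\varphi_\tau(y),\ -\langle z,y\rangle\}.$$
We call $\varphi_0$ the *wall*, the affine piece added in $\varphi_j$ *link $j$*, and $-\langle z,y\rangle$ the *pull*. For a finite convex function $\phi$, let
$$F[\phi](x)=\tfrac12\|x\|^2+\frac1w\min_y\Big\{\phi(y)+\frac\ell2\|y-x\|^2\Big\}.$$
The minimum is a Moreau envelope. It is convex and $\ell$-smooth, with gradient $\ell(x-y)$, where $y$ is the minimizing *proximal point*. Hence $F[\phi]$ is admissible.

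A rare client holds $F[\varphi]$ in the *real* instance and $F[\varphi_\tau]$ in the *decoy* instance. The decoy depends on $z$ only through the $v_j$, so Lemma 3 applies to it.

Fix a rule for choosing the queries of one run, padded to exactly $\tau$ queries. In the *ideal run*, query $j$ is answered using $F[\varphi_j]$. Let $y_j$ be the corresponding proximal point. Call the run *aligned* if $|\langle z,y_j\rangle|>\|y_j\|/10$ for some $j$. Call it *spoiled* if, with the same coins, the real and decoy runs receive different answers.

**Lemma 4.** *For every fixed rule:*

*(a) With $z\sim\gamma$, the run is aligned with probability at most $3\tau e^{-d/800}$.*

*(b) For every fixed $z$, it is spoiled but not aligned with probability at most $3\tau^2e^{-d/(16\tau\ell)}$.*

*Proof.* (a) Write $z=\hat z+z'$, where $\hat z=\mathbf E[z\mid v_1,\dots,v_\tau]$. Both terms are centered isotropic Gaussians, with variances per coordinate at most $\lambda/d$ and $1/d$, respectively. Since $2\sqrt\lambda\le1/20$, we have $\Pr(\|\hat z\|>1/20)\le e^{-d/2}$.

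The points $y_j$ depend only on the coins and the $v_k$, so they are independent of $z'$. Hence $\Pr(|\langle z',y_j\rangle|>\|y_j\|/20)\le2e^{-d/800}$. A union bound proves (a).

(b) Query $j$ of the ideal run depends only on the coins and $v_1,\dots,v_{j-1}$. Let $\bar y_j$ be its proximal point when $\xi_j$ is replaced by zero in $\varphi_j$. Then $\bar y_j$ is independent of $\xi_j$, and $y_j$ is independent of $\xi_k$ for $k>j$.

Put $\beta=(8\tau\ell)^{-1/2}\le1$, so that $G\beta=1/(24\tau)$. Except with the stated probability, for all $j$ and all $k>j$,
$$\|\xi_j\|\le2,\qquad|\langle\xi_j,\bar y_j\rangle|\le\beta\|\bar y_j\|,\qquad|\langle\xi_k,y_j\rangle|\le\beta\|y_j\|.$$
Assume these bounds, and assume that the run is not aligned. We show that $\varphi(y_j)=\varphi_j(y_j)$.

If $\|y_j\|>3$, the pull and all later links are at most $5+2\|y_j\|\le\varphi_0(y_j)$ at $y_j$, as required.

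If $\|y_j\|\le3$, put $s=\|y_j-\bar y_j\|$ and $Y=3G(\beta+s)$. Both $G|\langle\xi_j,\bar y_j\rangle|$ and $G|\langle\xi_j,y_j\rangle|$ are at most $G(\beta(3+s)+2s)\le Y$.

The two proximal objectives are $\ell$-strongly convex and differ at any $y$ by at most $G|\langle\xi_j,y\rangle|$. Adding their quadratic growth inequalities gives $\ell s^2\le2Y$. Therefore
$$3Gs\le\sqrt{18G^2Y/\ell}\le\frac Y2+\frac{9G^2}\ell,\qquad\text{so}\qquad Y\le6G\beta+\frac{18G^2}\ell=\frac1{2\tau}.$$
At $y_j$, link $j$ thus exceeds each later link by at least $\frac1\tau-\frac1{2\tau}-\frac1{8\tau}>0$. Its value is at least $4-3-\frac12=\frac12$, while the pull is at most $0.3$. So again $\varphi(y_j)=\varphi_j(y_j)$.

We have $\varphi\ge\varphi_\tau\ge\varphi_j$, with equality at $y_j$. All three functions therefore have proximal point $y_j$ and give the same value and gradient at query $j$. By induction on $j$, both the real and decoy runs equal the ideal run. ∎

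#### Completing the proof

We choose a small constant $c_1\le1/2$, then a large $c_2$, and finally a large $c_0$. Set
$$w=\begin{cases}c_1/\sqrt S&\text{if }K<c_2\sqrt S,\\ c_1\min(1,K/S)&\text{if }K\ge c_2\sqrt S.\end{cases}$$
In both cases $w=\Omega(\min(1,\omega))$ and $w\ge c_1/\sqrt S$. Since $S\le N^2/d$, we have $wN\ge c_1\sqrt d$, which is large by (1).

Let $\hat w=\frac1N\sum_iB_i$. With probability at least $0.95$,
$$\|z\|\in[0.9,1.1],\qquad\hat w/w\in[0.9,1.1].\tag{5}$$
In each case we give a random instance such that, with probability at least $0.7$,
$$\|x^\star\|\le2,\qquad\Big(\frac1N\sum_i\|\nabla f_i(x^\star)\|^q\Big)^{1/q}\le5w^{1/q-1},\qquad\|x^\star-z\|\le\tfrac14,\tag{6}$$
and also $\|\hat x-z\|>1/2$.

**Case 1: $K<c_2\sqrt S$.** A rare client holds $\frac12\|x\|^2-\frac1w\langle z+\xi_{i1},x\rangle$. Then $x^\star=(\hat w/w)(z+\bar\xi)$, where $\bar\xi$ averages $\xi_{i1}$ over the rare clients.

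With probability at least $0.9$, we have (5), $\|\bar\xi\|\le0.1$ and $\max_i\|\xi_{i1}\|\le2$. On this event $\|x^\star-z\|\le0.22$. By Minkowski's inequality, the gradient moment is at most $\|x^\star\|+3.1\,\hat w^{1/q}/w$, so (6) holds.

Lemma 3 with $\lambda=1$ gives $I(z;\Pi)\le8c_1^2d$. Applying (4) to the ball of radius $1/2$ around the output gives $\Pr(\|\hat x-z\|\le1/2)\le0.1$.

**Case 2: $K\ge c_2\sqrt S$.** Here $\kappa\ge2$, $\tau\le\sqrt\kappa$ and $\ell\le\kappa$. Moreover,
$$\frac\ell{\tau^2}\ge\frac{wK}2\ge\frac{c_1c_2}2\ge10^8.$$
We use the real instance.

*The minimizer.* By (1) and $G^2\le\kappa$, with probability at least $0.9$ we have (5) together with $G|\langle\xi_{ij},z\rangle|\le\|z\|$ for all $i,j$.

On this event, let $x=(\hat w/w)z$ and $y=x+z/\ell$. The point $y$ is the proximal point of $x$ for the pull alone. It is a multiple of $z$ with $\|y\|\le1.32$ and $0.729\le\langle z,y\rangle\le1.46$. At $y$, the wall is below $-7$, and every link is at most
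$$6.32-10\langle z,y\rangle\le-\langle z,y\rangle.$$
Thus the pull attains the maximum in $\varphi(y)$, and $y$ is also the proximal point for $\varphi$. It follows that $\nabla f_i(x)=x-B_iz/w$. These gradients average to zero, so $x^\star=x$. Minkowski's inequality again gives (6).

*The decoy transcript.* Run the protocol on the real and decoy instances with the same coins, and let $\Pi$ denote the decoy transcript. Lemma 3 gives
$$I(z;\Pi)\le115200\,\frac{wS}K\,d\le115200\,c_1d.$$
A history before round $t$ determines client $i$'s rule for that round. Let $a_{it}(z,\pi)$ be the probability that the ideal run of this rule is aligned, for the given $z$ and fresh noise vectors and coins. Define
$$Z(\pi)=\{z:\ \|z-\hat x(\pi)\|\le\tfrac12\}\ \cup\ \bigcup_{i,t}\{z:\ a_{it}(z,\pi)>e^{-d/1600}\}.$$
By Lemma 4(a), Markov's inequality and (1),
$$\gamma(Z(\pi))\le4NR\tau e^{-d/1600}\le e^{-d/2000}.$$
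For small $c_1$, (4) gives $\Pr(z\in Z(\Pi))\le0.1$.

*The two executions agree.* In the decoy execution, let $E_{it}$ be the event that client $i$ is rare, $a_{it}(z,\Pi)\le e^{-d/1600}$, and its run in round $t$ is spoiled. The history may depend on this client's noise vectors, so Lemma 4 does not apply directly. Privacy controls this dependence.

Condition on $z$, the other clients' data and $B_i=1$. Let $P$ be the joint law of client $i$'s noise vectors, the history before round $t$, and the fresh coins of the run. Let $Q$ be the corresponding law when the history is instead generated with client $i$ ordinary.

Under $Q$, the history is independent of those noise vectors. By Lemma 4(b),
$$Q(E_{it})\le e^{-d/1600}+3\tau^2e^{-d/(16\kappa^{3/2})}.$$
Under zCDP, $\int(dP/dQ)^2\,dQ\le e^{2\rho}$, so Cauchy–Schwarz gives $P(E_{it})\le e\sqrt{Q(E_{it})}$. Under $(\epsilon,\delta)$-DP, $P(E_{it})\le e\,Q(E_{it})+\delta$. By (1) and $NR\delta\le1/d$, the union of all $E_{it}$ has probability at most $0.1$.

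Suppose that $z\notin Z(\Pi)$ and that no $E_{it}$ occurs. Then no run is spoiled. By induction over rounds, the two executions have the same answers, messages and output. In particular, the real output satisfies $\|\hat x-z\|>1/2$. This and (6) hold together with probability at least $0.7$.

**Rescaling.** Replace each loss $f_i$ by $x\mapsto\mu r^2f_i(x/r)$, where
$$r=\min\Big\{\frac D2,\ \frac{\zeta\,w^{1-1/q}}{5\mu}\Big\}.$$
The given protocol induces a protocol for the unscaled losses with the same privacy, rounds and local steps. By (6), with probability at least $0.7$ the scaled instance belongs to $\mathcal F$ and $\|\hat x-x^\star\|>r/4$. By averaging, some fixed instance in $\mathcal F$ has this error with probability at least $0.7$. Since $w=\Omega(\min(1,\omega))$, the theorem follows. ∎

### A.4 Proof of Corollary 1

First note that $\omega=S^{-1/2}(1+(\tau^\star/\tau)^2)$.

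For the lower bound, we remove the truncation $\min(1,\omega)$ from Theorem 2. If $D\le\zeta/\mu$, it has no effect on the outer minimum. If $D>\zeta/\mu$, the additional assumption gives $\omega\le2$ for large $c_3$, so removing it costs only a constant factor.

For the upper bound, (1) makes the failure probability in Theorem 1 at most $1/3$. For large $c_3$, in both cases
$$De^{-S/(c(1+K))}\le\frac\zeta\mu\,e^{-S/(2c(1+K))}\le\frac\zeta\mu\min\Big\{1,\frac{2c(1+K)}S\Big\}.$$
Since $(1+K)/S\le\omega$ and $\min(1,\omega)\le\omega^{1-1/q}$, this is $O\big((\zeta/\mu)\,\omega^{1-1/q}\big)$. Theorem 1 now gives the matching bound. ∎
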